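\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On analyticity of the Parisi formula.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand, and later Panchenko by a shorter argument, showed that the Parisi formula for the mixed $p$-spin model is differentiable in the inverse temperature parameters. We show that, if all large even $p$ are allowed in the mixture, it is real analytic on an open dense set of parameters. For almost every such mixture in a nonzero external field, deterministic or Gaussian, it is analytic in the temperature except at finitely many points of each compact subinterval of $(0,\infty)$. Analyticity comes from an explicit condition on the Parisi measure, which also applies to finite mixtures in a field. Using recent results of Lopatto, we verify this condition for the Sherrington-Kirkpatrick model with field $h\neq0$ off the de Almeida-Thouless line, show that the transition on this line is of third order, and find a singular term of order $|h|^{10/3}$ as $h\to0$ below the critical temperature.
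\end{abstract}

\section{Introduction and main results.}

Fix a set $I\subseteq\{1,2,\ldots\}$ and consider the mixed $p$-spin Hamiltonian
$$
H_N(\vec\sigma)=\sum_{p\in I}\frac{\beta_p}{N^{(p-1)/2}}\sum_{1\le i_1,\ldots,i_p\le N}
g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad \vec\sigma\in\{-1,+1\}^N,
$$
with independent standard Gaussian coefficients. Its covariance is $N\xi(R_{1,2})$, where $R_{1,2}$ is the overlap of two configurations and $\xi(x)=\sum_{p\in I}\beta_p^2x^p$. We put $\beta_p=0$ for $p\notin I$. Together with an external field $h$, the parameters form a point $\lambda=(\vec\beta,h)$ of the Hilbert space $\Lambda$ with norm $|\lambda|^2=h^2+\sum_{p\in I}2^p\beta_p^2$. The limiting free energy
$$
\cP(\lambda)=\lim_{N\to\infty}\frac1N\,\e\log\sum_{\vec\sigma}\exp\Bigl(H_N(\vec\sigma)+h\sum_{i\le N}\sigma_i\Bigr)
$$
is given by the formula of Parisi \cite{Pa1}, proved by Guerra \cite{G} and Talagrand \cite{T1} for even mixtures and by Panchenko \cite{P2} in general.

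We write this formula in the variable $t=\xi'(q)$. Suppose that $\beta_p\ne0$ for some $p\ge2$. Let $q(t)$ be the inverse of $\xi':[0,1]\to[\xi'(0),\xi'(1)]$, extended by $0$ to the left and by $1$ to the right, and let $g(t)=\int_0^tq(s)\,ds$. Given a probability measure $\nu$ on an interval $[0,T]$, with c.d.f. $m$, let $\Phi$ solve
\begin{equation}\label{PDE}
\partial_t\Phi+\tfrac12\bigl(\Phi_2+m(t)\Phi_1^2\bigr)=0,\qquad
\Phi(t,x)=\log\cosh x-\tfrac t2\ \ \text{for } t\ge T,
\end{equation}
where $\Phi_j=\partial_x^j\Phi$. The solution does not depend on the choice of $T$. Then $\cP(\lambda)$ is the minimum of
\begin{equation}\label{Par}
\cP(\nu,\lambda)=\log2+\frac12\,\xi(1)+\Phi(0,h)+\frac12\int g\,d\nu
\end{equation}
over all $\nu$ supported in $[\xi'(0),\xi'(1)]$. The minimizer is unique by a theorem of Auffinger and Chen \cite{AC2}. We call it the Parisi measure; the usual one is its image under $q$.

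Talagrand \cite{T2} and Panchenko \cite[Theorem 1]{P1} proved that $\cP$ is differentiable in each $\beta_p$, with
\begin{equation}\label{der}
\frac{\partial\cP}{\partial\beta_p}=\beta_p\Bigl(1-\int q(t)^p\,d\nu(t)\Bigr).
\end{equation}
The bound on second derivatives used in \cite{P1} also shows that this derivative is locally Lipschitz in $\beta_p$. In the absence of a field, $\cP$ is moreover concave in the squared inverse temperature \cite{AC3}. Much has since been learned about the Parisi measure itself. Its c.d.f. is smooth inside any interval of the support \cite{AC1}. It is the limiting law of the overlap, or of its absolute value, in even models \cite{AL2}, and at zero field every finite number of atoms occurs on an open set of mixtures \cite{AL1}. For the Sherrington-Kirkpatrick (SK) model its structure was determined by Lopatto \cite{L1,L2,L3}. These results leave open whether the free energy of a general mixture is smooth between isolated phase transitions. We prove that for almost every mixture in a field it is even analytic there.

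\begin{theorem}\label{Th1}
Suppose that $I$ contains all sufficiently large even integers. There is an open dense set $\cR\subset\Lambda$ on which $\cP$ is real analytic, jointly in $(\vec\beta,h)$, and which has the following property. Fix $h\in\Reals$, with $h\ne0$ if $1\notin I$. Let $(\beta_p)_{p\in I}$ be independent random variables with densities such that $\sum2^p\beta_p^2<\infty$ almost surely. Then, with probability one, $(\vec\beta,h)\in\cR$ and every compact subinterval of $(0,\infty)$ contains only finitely many $\beta$ with $(\beta\vec\beta,h)\notin\cR$. The same holds for $(\beta\vec\beta,\beta h)$.
\end{theorem}

The set $\cR$ is explicit. Given $\nu$ and a Brownian motion $W$, define
\begin{equation}\label{defG}
\begin{gathered}
dX_t=m(t)\Phi_1(t,X_t)\,dt+dW_t,\qquad X_0=h,\\
\Gamma(t)=\e\,\Phi_1(t,X_t)^2,\qquad G(t)=\int_0^t\bigl(q(s)-\Gamma(s)\bigr)ds,
\end{gathered}
\end{equation}
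and let $K$ be the set where $G$ attains its minimum. The Parisi measure is characterized by $\nu(K)=1$, see \cite{C,JT2}. Let $\Lambda_0$ be the open set of parameters such that $(\beta_1,h)\ne(0,0)$ and $\beta_p\ne0$ for some $p\ge2$. We call $\lambda\in\Lambda_0$ \emph{regular} if, for its Parisi measure, $K$ is a finite disjoint union of points and closed intervals and
\begin{itemize}
\item the isolated points of $K$ and the endpoints of its intervals are atoms of $\nu$;
\item $G''>0$ at the isolated points;
\item inside each interval $\nu$ has a density bounded away from zero.
\end{itemize}
We let $\cR$ be the set of regular parameters.

\begin{theorem}\label{Th2}
For any index set $I$, finite or infinite, $\cR$ is open and $\cP$ is real analytic on $\cR$. So are the positions and masses of the atoms of the Parisi measure.
\end{theorem}

In the last section we apply Theorem \ref{Th2} to the SK model with $h\neq0$ and compute two singularities of its free energy. That section uses the preprints \cite{L1,L3}. Theorems \ref{Th1} and \ref{Th2} do not depend on them.

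The proof starts from a quantitative form of the convexity argument of Auffinger and Chen \cite{AC2}. This lets us apply the implicit function theorem to the optimality conditions, written by means of their formula for $m$ on an interval of the support \cite{AC1}. We then show that, apart from a set of codimension two, regularity can be lost in only four ways, each of which occurs locally on a single hypersurface. The notion of regularity and the idea that it should be generic are modeled on the work of Kuijlaars and McLaughlin \cite{KM} on equilibrium measures in random matrix theory. The transversality argument in Lemma \ref{Ltrans} follows the method of Smale \cite{S}.

\section{Stability of the Parisi measure.}

In this section all measures are supported in a fixed interval $[0,T]$ and $h$ stays bounded. Positive constants $c$ and $L$ may change from line to line and do not depend on the measures. We use three known facts from \cite{AC1,AC2,C,JT1,JT2}. First, $\Phi$ is even in $x$, $|\Phi_1|<1$, $0<\Phi_2\le1$, and each $\Phi_j$, $j\geq1$, is bounded by a constant depending only on $j$ and $T$. Second,
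\begin{equation}\label{control}
\Phi(0,h)+\frac T2=\max_\alpha\,\e\Bigl[\log\cosh\Bigl(h+\int_0^Tm\alpha\,dt+W_T\Bigr)-\frac12\int_0^Tm\alpha^2dt\Bigr],
\end{equation}
where $\alpha$ ranges over progressively measurable processes with $|\alpha|\le1$, and the maximum is attained at $\alpha_t=\Phi_1(t,X_t)$. Third, if $G_\theta$ corresponds to $\nu_\theta=\nu+\theta(\tilde\nu-\nu)$, then
\begin{equation}\label{first}
\frac{d}{d\theta}\cP(\nu_\theta,\lambda)=\frac12\int G_\theta\,d(\tilde\nu-\nu).
\end{equation}

For a polynomial $F$ in $\Phi_1,\Phi_2,\ldots$ we call $[F](t)=\e F(t,X_t)$ a \emph{moment}. With $\cL=\frac12\partial_x^2+m\Phi_1\partial_x$, equation (\ref{PDE}) gives
\begin{equation}\label{Phij}
(\partial_t+\cL)\Phi_j=-\frac m2\sum_{i=1}^{j-1}\binom ji\Phi_{i+1}\Phi_{j-i+1}.
\end{equation}
By It\^o's formula, moments are Lipschitz in $t$ and, almost everywhere,
\begin{equation}\label{Ito}
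[F]'=[F^\sharp]+m\,[F^\flat]
\end{equation}
for polynomials $F^\sharp,F^\flat$ determined by $F$. In particular,
\begin{equation}\label{AB}
\Gamma'=[\Phi_2^2],\qquad \Gamma''=A-2mB,\qquad\text{where } A=[\Phi_3^2],\quad B=[\Phi_2^3].
\end{equation}
Since $\Phi_2(t,X_t)$ is a supermartingale, $[\Phi_2]\ge\e\sech^2X_T\ge c$. Hence $\Gamma'\ge c$ and $B\ge c$.

When comparing two measures $\nu$ and $\tilde\nu$, we mark the objects that belong to $\tilde\nu$ by a tilde and set
$$
v=\tilde m-m,\qquad u(t)=\int_t^Tv(s)\,ds.
$$

\begin{lemma}\label{Lcomp}
Each moment is Lipschitz in $h$, uniformly in $\nu$ and $t$. For a fixed $h$,
\begin{align}
\tilde\Phi(0,h)-\Phi(0,h)&\ge\frac12\int_0^Tv\,\Gamma\,dt+c\|u\|_2^2,\label{convex}\\
\bigl|\widetilde{[F]}(t)-[F](t)\bigr|&\le L_F\bigl(|u(t)|+|u(0)|+\|u\|_1\bigr),\label{mom}\\
\tilde\Gamma'(t)-\Gamma'(t)&=\bigl(2B(t)+O(\|u\|_\infty)\bigr)u(t)+O\bigl(|u(0)|+\|u\|_1\bigr).\label{mom2}
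\end{align}
\end{lemma}

\begin{proof}
The process $Y_t=\Phi_1(t,X_t)$ satisfies $dY=\Phi_2\,dW$. Let
$$
\Xi=\int_0^TvY\,dt=u(0)Y_0+\int_0^Tu\,\Phi_2\,dW .
$$
Use the control $Y$ in the representation (\ref{control}) of $\tilde\Phi$ and expand $\log\cosh(X_T+\Xi)$ to second order. Since $|\Xi|\le T$ and $\e\,\Xi\tanh X_T=\int v\Gamma$, we get
$$
\tilde\Phi(0,h)-\Phi(0,h)\ge\frac12\int_0^T v\,\Gamma\,dt+c\,\e\,\Xi^2\sech^2X_T.
$$
We have $\e\,\Xi^2\ge u(0)^2Y_0^2+c\|u\|_2^2$. Therefore $\e\,\Xi^4\le L(\e\,\Xi^2)^2$ by the Burkholder-Davis-Gundy inequality. Two applications of the Cauchy-Schwarz inequality give
$$
(\e\,\Xi^2)^2\le\e\bigl(\Xi^2\sech^2X_T\bigr)\,\e\bigl(\Xi^2\cosh^2X_T\bigr)\le L\,\e\bigl(\Xi^2\sech^2X_T\bigr)\,\e\,\Xi^2,
$$
and (\ref{convex}) follows.

Next, let $\bar\cL=\frac12\partial_x^2+\frac m2(\Phi_1+\tilde\Phi_1)\partial_x$ and $R=\tilde\Phi-\Phi-\frac u2\tilde\Phi_1^2$. Subtracting the two equations (\ref{PDE}) gives
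$$
(\partial_t+\bar\cL)R=-\frac u2\,(\partial_t+\bar\cL)\tilde\Phi_1^2,\qquad R(T,\cdot)=0.
$$
The drift of $\bar\cL$ and the function $(\partial_t+\bar\cL)\tilde\Phi_1^2$ are bounded together with all their spatial derivatives. By Duhamel's formula, for every $j\ge0$,
\begin{equation}\label{dPhi}
\tilde\Phi_j-\Phi_j=\frac{u(t)}2\,\partial_x^j\bigl(\tilde\Phi_1^2\bigr)+O(\|u\|_1).
\end{equation}
Let $w$ solve $(\partial_s+\cL)w=0$ on $[0,t]$ with $w(t,\cdot)=F(t,\cdot)$. Its spatial derivatives are bounded, so $[F](t)=w(0,h)$ is Lipschitz in $h$. Also $\zeta(s)=\e(\tilde\Phi_1\partial_xw)(s,\tilde X_s)$ is bounded and Lipschitz in $s$. It\^o's formula, (\ref{dPhi}) and integration by parts give
\begin{align*}
\e F(t,\tilde X_t)-\e F(t,X_t)&=\int_0^t\e\bigl((\tilde m\tilde\Phi_1-m\Phi_1)\partial_xw\bigr)(s,\tilde X_s)\,ds\\
&=u(0)\zeta(0)-u(t)\zeta(t)+O(\|u\|_1).
\end{align*}
Together with (\ref{dPhi}) this proves (\ref{mom}). For $F=\Phi_2^2$ the total coefficient of $u(t)$ is, up to $O(\|u\|_\infty)$, equal to $[2\Phi_2(\Phi_2^2+\Phi_1\Phi_3)]-[2\Phi_1\Phi_2\Phi_3]=2B$. This proves (\ref{mom2}).
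\end{proof}

By uniqueness and compactness, the Parisi measure is weakly continuous in $\lambda$. By Lemma \ref{Lcomp}, its moments and its function $G$ are continuous in $\lambda$, uniformly in $t$. In particular, if $\lambda_k\to\lambda$, then all limit points of the corresponding sets $K_k$ belong to $K$.

For $\lambda\in\Lambda_0$ we have $\Gamma(\xi'(0))>0$ and $\Gamma<1$, so $K\subset(\xi'(0),\xi'(1))$. When working near a point of $\Lambda_0$, we can therefore fix $T>\xi'(1)$ and an interval $J=[t_-,t_+]\subset(\xi'(0),\xi'(1))$ that contains $K$ in its interior for all nearby parameters. Note that $t_->0$. By the inverse function theorem, $q(t)$ is analytic jointly in $\lambda$ and $t\in J$. On $J$, (\ref{AB}) gives almost everywhere
\begin{equation}\label{G3}
G'''=2BD,\qquad\text{where } D=m-M,\quad M=\frac{A-q''}{2B}.
\end{equation}

The definition of $K$ makes sense for any continuous function $q$ on $[0,T]$. We say that $\nu$ is \emph{optimal} for $(q,h)$ if $\nu(K)=1$.

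\begin{lemma}\label{Lstab}
If $\nu$ and $\tilde\nu$ are supported in $J$ and optimal for $(q,h)$ and $(\tilde q,\tilde h)$, then
$$
|u(0)|+\|u\|_2\le L\bigl(\|\tilde q-q\|_{C^1(J)}+|\tilde h-h|\bigr).
$$
\end{lemma}

\begin{proof}
Optimality gives $\int v(\Gamma-q)=\int G\,d(\tilde\nu-\nu)\ge0$ and, similarly, $\int v(\tilde\Gamma-\tilde q)\le0$. Let $\hat\Gamma$ correspond to $(\tilde\nu,h)$ and put $\eta=\tilde q-q+\hat\Gamma-\tilde\Gamma$. Adding (\ref{convex}) to the same inequality with the measures exchanged, we get
$$
c\|u\|_2^2\le\int_Jv(\hat\Gamma-\Gamma)\le\int_Jv\eta=u(0)\eta(t_-)+\int_Ju\eta'.
$$
Since $u$ is constant on $[0,t_-]$, we have $|u(0)|\le L\|u\|_2$. Finally, $\|\hat\Gamma-\tilde\Gamma\|_{C^1}\le L|\tilde h-h|$ by Lemma \ref{Lcomp}.
\end{proof}

\section{Analyticity at regular parameters.}

A \emph{shape} is a list of $n\geq 1$ components, each labeled as a point or an interval. A \emph{configuration} $\omega$ of this shape consists of
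\begin{itemize}
\item numbers $t_-<a_1\le b_1<a_2\le\ldots<a_n\le b_n<t_+$, with $a_j=b_j$ exactly for the points;
\item real numbers $m_1,\ldots,m_{n-1}$;
\item a function $f_j\in C^3[0,1]$ for each interval.
\end{itemize}
The configurations of a given shape form an open subset of a separable Banach space. Each defines a function $m_\omega$, equal to $0$ before $a_1$, to $m_j$ on $[b_j,a_{j+1})$, to $f_j((t-a_j)/(b_j-a_j))$ on $[a_j,b_j)$, and to $1$ from $b_n$ on. We call the nonempty intervals $[a_j,b_j)$, $[b_j,a_{j+1})$ and $[b_n,T]$ the \emph{pieces} of $\omega$, and parametrize each of them affinely by $\tau\in[0,1]$.

\begin{lemma}\label{Lan}
Suppose that $m_{\omega_0}$ is a c.d.f. Then $\Phi(0,h)$, computed with $m=m_\omega$, is analytic in $(\omega,h)$ near $(\omega_0,h_0)$ for any $h_0$. So is the restriction of any moment to any piece, as an element of $C^4[0,1]$.
\end{lemma}

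\begin{proof}
Let $P_s$ be the convolution with the Gaussian density of variance $s$. Let $E$ be the Banach algebra of functions on $\Reals$ whose derivatives up to a large fixed order are bounded and uniformly continuous. Consider a piece of length $\ell$ on which $m=f(\tau)$. On it, $y=\Phi_1$ and the density $\pi$ of $X$ satisfy
\begin{align*}
y(\tau)&=P_{\ell(1-\tau)}y(1)+\frac\ell2\int_\tau^1\partial_xP_{\ell(s-\tau)}(fy^2)(s)\,ds,\\
\pi(\tau)&=P_{\ell\tau}\pi(0)-\ell\int_0^\tau\partial_xP_{\ell(\tau-s)}(fy\pi)(s)\,ds.
\end{align*}
We view these as equations in $C([0,1];E)$ and $C([0,1];L^1)$. For complex $\ell$ near a positive number, the kernels of $P_{\ell s}$ and $\partial_xP_{\ell s}$ are holomorphic in $\ell$, with $L^1$ norms at most $L$ and $Ls^{-1/2}$. Hence both right-hand sides are holomorphic in all their arguments.

The derivative of each right-hand side in its unknown is a Volterra operator with kernel bounded in norm by $L|\tau-s|^{-1/2}$. Such an operator has spectral radius zero. The analytic implicit function theorem therefore gives solutions, for $\omega$ near $\omega_0$, which depend analytically on the data. We solve for $y$ piece by piece, going backward from $y(T)=\tanh$. We then solve for $\pi$ going forward from $a_1$, where it is the Gaussian density with mean $h$ and variance $a_1>0$.

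It follows that the moments $\int F\pi\,dx$ are analytic with values in $C[0,1]$. Applying (\ref{Ito}) four times, and using $f\in C^3$, improves this to $C^4[0,1]$. The statement about $\Phi(0,h)$ follows from
$$
\Phi(0,h)=P_T(\log\cosh)(h)-\frac T2+\frac12\int_{a_1}^Tm(t)\,P_t\bigl(\Phi_1(t,\cdot)^2\bigr)(h)\,dt.\qedhere
$$
\end{proof}

Let $\cF(\omega,q,h)$ be the following list, in which $G$ is computed with $m=m_\omega$:
\begin{itemize}
\item for each interval, the function $G'''=q''-A+2f_jB$ as an element of $C^3[0,1]$, and the number $G''(a_j)$;
\item the numbers $G'(a_j)$ for $j\le n$ and $G(a_{j+1})-G(b_j)$ for $j<n$.
\end{itemize}
Thus $\cF=0$ means that, on the set $\bigcup_j[a_j,b_j]$, the function $G$ is constant and $G'=0$. When $(q,h)$ comes from a parameter $\lambda$ we write $\cF(\omega,\lambda)$. By Lemma \ref{Lan}, this map is analytic near any point at which $m_\omega$ is a c.d.f. At such a point it has two more properties.

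\medskip\noindent
(P1) \emph{The derivative $\partial_\omega\cF$ is Fredholm of index zero.} Indeed, multiplication by $2B$ is an isomorphism of $C^3[0,1]$. The derivatives of $A$ and $B$ in $\omega$ are bounded operators into $C^4[0,1]$, hence compact into $C^3[0,1]$. All other terms have finite rank. If there are $k$ intervals, there are $2n+k-1$ scalar unknowns and equally many scalar equations.

\medskip\noindent
(P2) \emph{The map $\cF$ is affine in $q\in C^5(J)$, and its linear part $\cS_\omega$ is onto.} To construct a preimage, define it on each interval from its second derivative and its two initial values. Prescribe its values at the isolated points, extend it to $J$, and correct its integrals between the components by bump functions. This gives a right inverse $\cS_\omega^{-1}$, bounded locally uniformly in $\omega$, whose values vanish near $t_\pm$. In this construction we are also free to prescribe the first three derivatives at every isolated point.

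\medskip
If the set $K$ of a Parisi measure has finitely many components, then $m=M$ inside its intervals by (\ref{G3}). By (\ref{Ito}) and induction, $m$ is smooth there up to the endpoints, as in \cite{AC1}. So $K$ and $m$ define a configuration, which satisfies $\cF(\omega,\lambda)=0$.

\begin{proof}[Proof of Theorem \ref{Th2}]
Let $\lambda_0$ be regular, with data $(q_0,h_0)$, Parisi measure $\nu$ and configuration $\omega_0$.

We first claim the following. Suppose that $\cF(\omega,q,h)=0$, that $(\omega,h)$ is close to $(\omega_0,h_0)$, and that $q$ is close to $q_0$ in $C[0,T]$ and in $C^5(J)$. Then $m_\omega$ is a c.d.f., $K=\bigcup_j[a_j,b_j]$, and the three conditions of regularity hold. In particular, $m_\omega$ is optimal for $(q,h)$.

Positivity of the jumps and of the functions $f_j'$ is an open condition on $\omega$. By Lemma \ref{Lcomp}, the functions $G$ on $[0,T]$ and $G'',M$ on $J$ are uniformly close to those of $\lambda_0$. So $G''>0$ in a fixed neighborhood of each isolated point. At the right endpoint $b_j$ of an interval, $G'=G''=0$ and $D(b_j)$ equals the jump of $m_\omega$. Hence $G'''>0$ on $(b_j,b_j+\delta)$ for a fixed $\delta>0$, and in the same way $G'''<0$ on $(a_j-\delta,a_j)$. Thus $G>G(a_1)$ at all points outside the components and within a fixed distance of them. At the remaining points this inequality holds by uniform closeness. The claim is proved.

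Next we show that $\partial_\omega\cF(\omega_0,\lambda_0)$ is injective. Let $\dot\omega$ be in its kernel and put
$$
\omega_\eps=\omega_0+\eps\dot\omega,\qquad q_\eps=q_0-\cS_{\omega_\eps}^{-1}\cF(\omega_\eps,q_0,h_0).
$$
Then $\cF(\omega_\eps,q_\eps,h_0)=0$ and $\|q_\eps-q_0\|_{C^5(J)}=O(\eps^2)$. By the claim, $m_{\omega_\eps}$ is optimal for $(q_\eps,h_0)$. By Lemma \ref{Lstab}, the function $u_\eps(t)=\int_t^T(m_{\omega_\eps}-m_{\omega_0})$ satisfies $\|u_\eps\|_2=O(\eps^2)$.

On the other hand, the measures $\eps^{-1}(m_{\omega_\eps}-m_{\omega_0})\,dt$ converge weakly to
$$
\dot m(t)\,dt-\sum_e\nu(\{e\})\,\dot e\,\delta_e .
$$
Here $e$ runs over the distinct numbers among $a_j,b_j$. The bounded function $\dot m$ equals $\dot m_j$ on $(b_j,a_{j+1})$ and $\dot f_j(\tau)-m'(t)((1-\tau)\dot a_j+\tau\dot b_j)$ on $(a_j,b_j)$. Since $u_\eps/\eps\to0$, this limit vanishes. Every $e$ is an atom, so all $\dot e=0$, and then all $\dot m_j$ and $\dot f_j$ vanish. Thus $\dot\omega=0$.

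By (P1), $\partial_\omega\cF$ is invertible. The implicit function theorem gives an analytic solution $\omega(\lambda)$ of $\cF=0$ near $\lambda_0$. By the claim, it describes the Parisi measure of $\lambda$, and $\lambda$ is regular. It remains to look at the terms of (\ref{Par}). The term $\Phi(0,h)$ is analytic by Lemma \ref{Lan}, and so is
$$
\int g\,dm_\omega=t_+q(t_+)-\xi(q(t_+))-\int_{a_1}^{t_+}q\,m_\omega\,dt.\qedhere
$$
\end{proof}

\section{Phase transitions of a typical mixture.}

We begin with the local structure of $K$ for the Parisi measure of $\lambda\in\Lambda_0$. Define Lipschitz functions $\rho_j$ on $J$ as follows. Put $\rho_0=M$. Given $\rho_j$, use (\ref{Ito}) to write $\rho_j'=\alpha_j+m\,r_j$, and put $\rho_{j+1}=\alpha_j+Mr_j$. The functions $r_j$ are bounded and
\begin{equation}\label{rho}
\rho_j'=\rho_{j+1}+r_jD,\qquad \rho_j=-\frac{q^{(j+2)}}{2B}+Q_j,
\end{equation}
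where $Q_j$ is a fixed polynomial in moments, $1/B$ and $q'',\ldots,q^{(j+1)}$. Each $\rho_j$ is continuous in $\lambda$, uniformly on $J$. On an interval of $K$ we have $m^{(j)}=\rho_j$, with one-sided derivatives at the endpoints. With $\chi(t)=\exp\int_{t_-}^tr_0$, the case $j=0$ of (\ref{rho}) reads
\begin{equation}\label{dD}
d(\chi D)=\chi\,(d\nu-\rho_1\,dt).
\end{equation}

A \emph{gap} is a bounded component of $\Reals\setminus K$. Call $s\in(t_-,t_+)$ \emph{weak} if $D(s-)\le0\le D(s)$ and $\rho_1(s)\le0$. Call $t\in K$ \emph{flat} if $G''(t)=\rho_1(t)=\rho_2(t)=\rho_3(t)=0$. We record two observations.

\medskip\noindent
(O1) On a gap, $G$ exceeds its minimum and $G'$ vanishes at both ends. So $G''$ takes values of signs $+,-,+$, in this order, and $D$ takes values of signs $-,+$. If $G''=0$ at the left end, $D$ takes the signs $+,-,+$. If $G''=0$ at the right end, it takes the signs $-,+,-$. In any case there is a point of the gap with $D=0$ and $D'\ge0$. By (\ref{dD}) this point is weak.

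\medskip\noindent
(O2) If $\rho_1>0$ at an endpoint of an interval of $K$ that is isolated from the rest of $K$, then this endpoint is an atom. Otherwise, say at a right endpoint $b$, we would have $G'(b)=G''(b)=D(b)=0$, and $D<0$ just after $b$ by (\ref{dD}). This contradicts the minimality of $G(b)$.

\begin{lemma}\label{Lweak}
(a) Suppose that $\lambda_k\to\lambda\in\Lambda_0$ and that $\lambda_k$ has two distinct weak points, both tending to $t\in K$. Then $\rho_1(t)=\rho_2(t)=0$ and $\rho_3(t)\le0$.

(b) If $\lambda\in\Lambda_0$ has no flat point, then $K$ has finitely many components.
\end{lemma}

\begin{proof}
Let $s<s'$ be weak points of one parameter, with $\ell=s'-s$ small, and let $\Delta=\sup_{(s,s')}|D|$. Integrating (\ref{dD}) forward from $s$ and backward from $s'$ gives
\begin{equation}\label{Delta}
\Delta\le L\ell\,\sup_{[s,s']}\,(\rho_1)_+\le L\ell .
\end{equation}
The function $\rho_1$ has a zero in $[s,s']$, since otherwise it is negative there and (\ref{dD}) gives $D(s'-)>0$.

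We claim that a primitive of $\rho_2$ attains its maximum over $[s,s']$ at an interior point. If not, integrate $\rho_1'=\rho_2+r_1D$ from the endpoint where the maximum is attained. This gives $\rho_1\le L\ell\Delta$ on $[s,s']$. By (\ref{Delta}), $\Delta\le L\ell^2\Delta$, so $\Delta=0$ and $\rho_1\le0$. Now (\ref{dD}) says that $d\nu=\rho_1dt$ on $(s,s')$. Hence $\rho_1=\rho_2=0$ there and the primitive is constant, a contradiction.

The claim shows that $\rho_2$ has a zero in $(s,s')$ and is not strictly increasing there. By (\ref{Delta}), $\rho_2'=\rho_3+O(\ell)$ on this interval. All constants are locally uniform in $\lambda$, so (a) follows in the limit.

If there are infinitely many gaps, (O1) gives a strictly monotone sequence of weak points in distinct gaps, converging to some $t\in K$. Zeros of $G'$ accumulate at $t$, so $G''(t)=0$. By the above, zeros of $\rho_1$ and $\rho_2$ accumulate at $t$ from one side, and $\rho_2'\to\rho_3(t)$ from that side. Hence $t$ is flat, which proves (b).
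\end{proof}

For the rest of this section $I$ contains all large even integers. Let $\Lambda_1$ be the set of $\lambda\in\Lambda_0$ with $\beta_p\ne0$ for all $p\in I$. Let $\Lambda_{\rm fin}$ be the space of vectors $e=(\vec e,0)\in\Lambda$ with finitely many nonzero coordinates. The derivative of $q$ in the direction $e$ is
$$
\dot q_e=-\frac{2}{\xi''(q)}\sum_{p\in I}p\,\beta_p\,e_p\,q^{p-1}.
$$
Since $q$ is a diffeomorphism of $J$ onto a compact subinterval of $(0,1)$, the Weierstrass theorem shows that, at every point of $\Lambda_1$,
\begin{equation}\label{dense}
\{\dot q_e: e\in\Lambda_{\rm fin}\}\ \text{ is dense in } C^5(J).
\end{equation}

A \emph{patch of codimension $r$} is a set of the form
$$
\bigl\{y+\phi(y,s):\ y\in V^\perp,\ s\in\Reals^{\dim V-r},\ |s|\le1\bigr\},
$$
where $V\subset\Lambda_{\rm fin}$ is a subspace of finite dimension at least $r$ and $\phi$ is a Lipschitz map into $V$. Patches are closed. A Lipschitz map into $V$ defined on a subset extends to the whole space, so it is enough to construct $\phi$ where it is needed.

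\begin{lemma}\label{Lflat}
The parameters in $\Lambda_1$ that have a flat point are covered by countably many patches of codimension two.
\end{lemma}

\begin{proof}
Consider the set of pairs $(\lambda,t)$ with $\lambda\in\Lambda_1$ and $t$ flat. By separability, it is enough to treat a small neighborhood of one pair $(\lambda_0,t_0)$. Let $(\lambda,t)$ and $(\tilde\lambda,\tilde t)$ be two pairs in it, and put
$$
\eta=\tilde q-q,\qquad \delta=\|\eta\|_{C^2(J)}+|\tilde h-h|+|\tilde t-t|.
$$
Lemma \ref{Lstab} gives $|u(0)|+\|u\|_1\le L\delta$. Since $G''(t)=0=\tilde G''(\tilde t)$ and $\tilde G''$ is Lipschitz, we have $|\tilde\Gamma'(t)-\Gamma'(t)|\le L\delta$. The norm $\|u\|_\infty$ is small and $B\ge c$, so (\ref{mom2}) gives $|u(t)|\le L\delta$. By (\ref{mom}), the moments of the two parameters at $t$ differ by $O(\delta)$. We now use $\rho_j(t)=0=\tilde\rho_j(\tilde t)$ in (\ref{rho}) for $j=1,2,3$ in turn, and obtain
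\begin{equation}\label{jets}
\sum_{i=3}^5|\eta^{(i)}(t)|\le L_0\,\delta .
\end{equation}
The constant $L_0$ remains valid when the neighborhood is shrunk.

A smooth function with prescribed derivatives of orders $3,4,5$ at $t_0$ can have arbitrarily small $C^2$ norm. By (\ref{dense}), there is a three-dimensional space $V\subset\Lambda_{\rm fin}$ on which $|e|_*=\sum_{i=3}^5|\dot q_e^{(i)}(t_0)|$ is a norm and $\|\dot q_e\|_{C^2(J)}\le|e|_*/(2L_0)$, the derivatives being taken at $\lambda_0$. Write $\tilde\lambda-\lambda=e+y$ with $e\in V$ and $y\in V^\perp$. Then $\eta=\dot q_e+o(|e|)+O(|y|)$ in $C^5(J)$ as the neighborhood shrinks. So, in a small enough neighborhood, (\ref{jets}) gives $|e|\le L(|y|+|\tilde t-t|)$. This says that the $V$-component of $\lambda$ is a Lipschitz function of its $V^\perp$-component and of the single number $t$.
\end{proof}

Suppose now that $K$ has finitely many components. We call each of the following a \emph{defect}:
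\begin{itemize}
\item[(D1)] the jump of $m$ vanishes at an isolated point of $K$ or at an endpoint of an interval;
\item[(D2)] $G''=0$ at an isolated point;
\item[(D3)] $m'=0$ at an endpoint of an interval;
\item[(D4)] $m'=m''=0$ at an interior point of an interval;
\item[(D5)] $m''=0$ at an endpoint of an interval;
\item[(D6)] one of the numbers $\rho_1(t)$, $D(t-)$, $D(t)$ vanishes at an isolated point $t$.
\end{itemize}
Derivatives at an endpoint are taken from inside the interval. Defects at different points are counted separately, and so are the three alternatives in (D6). Since $m'\ge0$, a parameter without defects of the first four types is regular.

\begin{lemma}\label{Ltrans}
Let $\lambda_0\in\Lambda_1$ have configuration $\omega_0$, and choose $r\in\{1,2\}$ distinct defects of it. Consider all $(\omega,\lambda)$ near $(\omega_0,\lambda_0)$ that satisfy $\cF=0$ and have the same $r$ defects at nearby points. Then these $\lambda$ lie in one patch of codimension $r$.
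\end{lemma}

\begin{proof}
Add the equations of the defects to $\cF=0$. A defect (D4) adds an unknown $\tau$ and the two equations $f_j'(\tau)=f_j''(\tau)=0$. Any other defect adds one equation. If the chosen defects are $D(t-)=0$ and $D(t)=0$ at the same point, we replace the first by (D1), which gives an equivalent system. The enlarged system is of class $C^1$. By (P1), its derivative in the unknowns other than $\lambda$ is Fredholm of index $-r$.

We check that this derivative has dense range once directions in $\Lambda_{\rm fin}$ are allowed. The equations (D1), (D3), (D4) and (D5) do not involve $\lambda$, and their linearizations in $\omega$ are linearly independent. The only possible relation is that the jumps add up to one when all components are points, and in that case at least one jump is positive and unconstrained. So we can choose $\dot\omega$ to give these linearizations any prescribed values. The remaining defects concern isolated points. There $G''$, $D$ and $\rho_1$ can be changed independently by varying $q'$, $q''$ and $q'''$, by (\ref{G3}) and (\ref{rho}). By (P2), a variation of $q$ in $C^5(J)$ now produces any prescribed values for these equations and for $\cF$. Density follows from (\ref{dense}).

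The range of a Fredholm operator is closed and has finite codimension. Hence there is a finite-dimensional $V\subset\Lambda_{\rm fin}$ such that the derivative in the unknowns and in $V$ is onto. Its kernel has dimension $\dim V-r$. By the implicit function theorem, the nearby solutions are parametrized in a $C^1$ way by the $V^\perp$-component of $\lambda$ and by $\dim V-r$ real numbers.
\end{proof}

The next lemma is what keeps phase transitions from accumulating. It says that a single defect cannot produce new defects when it opens into a small gap or a small interval.

\begin{lemma}\label{Lone}
Suppose that $\lambda_0\in\Lambda_0\setminus\cR$ has no flat point and exactly one defect. If $\lambda_k\to\lambda_0$ and $\lambda_k\notin\cR$, then, for large $k$, $\lambda_k$ has the same shape and the same defect as $\lambda_0$. Its configuration and the position of this defect converge to those of $\lambda_0$.
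\end{lemma}

\begin{proof}
By Lemma \ref{Lweak}(b), the set $K_0$ of $\lambda_0$ has finitely many components. Surround them by small disjoint open intervals. For large $k$ these cover $K_k$, and their masses under the Parisi measures converge. Fix a component $C$ of $K_0$ and let $C_k$ be the part of $K_k$ in its neighborhood. All limit points of $C_k$ lie in $C$. We examine how the conditions of regularity can fail on $C_k$.

\emph{Case 1: $C=\{t\}$ and $G''(t)>0$.} By strict convexity, $C_k$ has at most one point, and $G''>0$ at it. If $t$ is an atom, then $C_k$ is an atom. If $t$ has the defect (D1), then regularity can fail on $C_k$ only through (D1).

\emph{Case 2: $C=\{t\}$ and $G''(t)=0$.} Since $t$ is a minimum of $G$ and there is no second defect, $m(t-)<M(t)<m(t)$ and $\rho_1(t)\ne0$. If $\rho_1(t)>0$, then $C_k$ has no gap by (O1). It is then either an atom, or an interval which satisfies the conditions of regularity by (O2).

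If $\rho_1(t)<0$, then $C_k$ contains no interval, and it has at most one gap by (O1) and Lemma \ref{Lweak}(a). Suppose that it consists of two points. Since $D$ has a zero between them, the value of $m$ there tends to $M(t)$, so both points are atoms. By (\ref{dD}), $\chi D$ increases on the gap, so $G''>0$ at both points by (O1). Thus, for either sign of $\rho_1(t)$, regularity can fail only if $C_k$ is a single point with the defect (D2).

\emph{Case 3: $C=[a,b]$ with $a<b$.} By (O2), the defect (D1) at an endpoint would imply (D3), so $a$ and $b$ are atoms. The function $\rho_1=m'$ is positive on $C$, except possibly at one point $t$. If $t$ is an endpoint, then $\rho_2(t)\ne0$ because (D5) is absent. If $t$ is interior, then $\rho_3(t)>0$ because $t$ is not flat. Weak points of $\lambda_k$ in the convex hull of $C_k$ can only converge to $t$. By Lemma \ref{Lweak}(a) there is at most one, and there is none if $\rho_1>0$ on $C$. Since $C$ lies in the support of the limiting measure, $C_k\to C$ in the Hausdorff metric.

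If $C_k$ has no gap, it is an interval, and the jumps at its endpoints converge to those at $a$ and $b$. Regularity can then fail only through a zero of $m'$ near $t$. If $t$ is interior, this is the defect (D4). If $t$ is an endpoint, then $m''\ne0$ near it, so the zero is at the endpoint and the defect is (D3).

If $C_k$ has a gap, then this gap is unique, shrinks to $t$, and contains the only weak point. A point of an interval of $K_k$ with $\rho_1\le0$ would be weak. So $\rho_1>0$ on the intervals of $C_k$, and their endpoints are atoms by (O2). An isolated point can occur only if $t$ is an endpoint, say $t=b$, and it is then the right end of the gap. The value of $m$ on the gap tends to $M(b)<m(b)$, so this point is an atom. Since $\rho_2(b)<0$ and $D\to0$ on the gap, $\rho_1$ decreases there. By (\ref{dD}), $D$ cannot take the signs $-,+,-$ on the gap, so $G''>0$ at the isolated point by (O1). The case $t=a$ is symmetric. Thus regularity does not fail on $C_k$ when it has a gap.

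In all cases, a component without a defect gives one component of the same kind, satisfying the conditions of regularity. Since $\lambda_k\notin\cR$, the remaining component keeps its kind and its defect. The functions $f_j$ converge in $C^3$ because $m^{(i)}=\rho_i$ on the intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
Openness of $\cR$ and analyticity are given by Theorem \ref{Th2}. Let $\Sigma_2$ be the set of $\lambda\in\Lambda_1$ that have a flat point or at least two defects. There are countably many shapes and the spaces involved are separable. So Lemmas \ref{Lweak}(b), \ref{Lflat} and \ref{Ltrans} cover $\Sigma_2$ by countably many patches of codimension two. By Lemmas \ref{Ltrans} and \ref{Lone}, each point of $\Sigma_1=\Lambda_1\setminus(\cR\cup\Sigma_2)$ has an open neighborhood $O$ such that $O\setminus\cR$ lies in one patch of codimension one. We cover $\Sigma_1$ by countably many such sets $O$.

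Fix one of these patches, of codimension $r$. Write $\vec\beta=(\vec\beta',\vec\beta'')$, where $\vec\beta'\in\Reals^k$ consists of finitely many coordinates, chosen so that $V\subseteq\Reals^k$. Conditionally on $\vec\beta''$, the vector $\vec\beta'$ has a density. The point $(\beta\vec\beta,h)$ belongs to the patch if and only if
$$
\vec\beta'=\beta^{-1}\Bigl(y'+\phi\bigl((y',\beta\vec\beta'',h),s\bigr)\Bigr)
$$
for some $y'\in V^\perp\cap\Reals^k$ and $|s|\le1$. The right-hand side is a locally Lipschitz function of the $k+1-r$ real variables $(\beta,y',s)$.

If $r=2$, or if $r=1$ and $\beta=1$ is fixed, the range of this function is Lebesgue null in $\Reals^k$. If $r=1$, the area formula shows that almost every $\vec\beta'$ has finitely many preimages in each compact set. Note that $y'$ is a projection of $\beta\vec\beta'$, so it is bounded when $\beta$ is. All the events in question are Borel because patches are closed.

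Thus, almost surely, the curve $\beta\mapsto(\beta\vec\beta,h)$, $\beta>0$, lies in $\Lambda_1$ and avoids $\Sigma_2$. It meets each chosen patch of codimension one in a locally finite set of values of $\beta$, which does not include $1$. The set of $\beta$ where the curve is outside $\cR$ is closed in $(0,\infty)$. An accumulation point of this set would correspond to a point of some $O$, which is impossible. The same proof applies to $(\beta\vec\beta,\beta h)$. Finally, every ball in $\Lambda$ carries the law of a random point $(\vec\beta,h)$ as in the theorem, so $\cR$ is dense.
\end{proof}

\section{The SK model with external field.}

In this section $\xi(x)=\beta^2x^2/2$ with $\beta>0$, so that $q(t)=t/\beta^2$ on $[0,\beta^2]$. For $h\ne0$ and a standard Gaussian $z$, let $t_*$ be the solution of $t=\beta^2\,\e\tanh^2(h+\sqrt t\,z)$, which is well known to be unique. With $Z=h+\sqrt{t_*}\,z$, put
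$$
d=\e\sech^4Z-\beta^{-2},\qquad A_*=4\,\e\tanh^2Z\sech^4Z,\qquad B_*=\e\sech^6Z.
$$
The curve $d=0$ is the de Almeida-Thouless line \cite{AT}. The replica symmetric solution $\cP_{\rm RS}$ is the value of (\ref{Par}) at $\delta_{t_*}$. By symmetry it is enough to consider $h>0$, where the following results are known.
\begin{itemize}
\item[(S1)] The Parisi measure is a point mass, namely $\delta_{t_*}$, if and only if $d\le0$ (Toninelli \cite{To} and Lopatto \cite[Theorem 1.1]{L1}).
\item[(S2)] Otherwise its support is an interval $[a,b]$ with $0<a<b<\beta^2$. The measure consists of a smooth density, positive on $[a,b]$, an atom at $a$, and an atom of mass greater than $3/8$ at $b$ \cite[Theorem 1.1]{L3}.
\item[(S3)] If $m$ is constant near $t\in(0,\beta^2)$, $\Gamma(t)\le t\Gamma'(t)$ and $\Gamma''(t)=0$, then $\Gamma'''(t)>0$ \cite[Theorem 2.3 and (2.8)]{L3}.
\end{itemize}
The exponents in parts (b) and (c) below were predicted in the physics literature, see \cite{Pa2,PT}.

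\begin{theorem}\label{Th3}
(a) Every $(\beta,h)$ with $h\ne0$ and $d\ne0$ is regular. Hence $\cP$ is real analytic near it, also jointly in the coefficients of any added $p$-spin terms.

(b) Near a point with $h\ne0$ and $d=0$, the functions $d$ and $\cP_{\rm RS}$ are analytic, $\nabla d\ne0$, $0<A_*<2B_*$, and
$$
\cP=\cP_{\rm RS}-\frac{d_+^3}{12A_*(2B_*-A_*)}+O(d_+^4).
$$
In particular, $\cP$ is not three times differentiable at such a point.

(c) Fix $\beta>1$ and let $\kappa=-\Phi_4(0,0)$, computed for the Parisi measure at $h=0$. Then $\kappa>0$ and, as $h\to0$,
$$
\cP(\beta,h)=\cP(\beta,0)+\frac{h^2}{2\beta}-\frac3{40}\Bigl(\frac{9\kappa^2}{\beta}\Bigr)^{1/3}|h|^{10/3}\,(1+o(1)).
$$
\end{theorem}

\begin{proof}
(a) The argument by which Lopatto \cite{L3} excludes gaps in the support also applies to $K$. At the ends of a gap of $K$ we have $\Gamma=t/\beta^2$ and $\Gamma'\le\beta^{-2}$. So $\Theta=\Gamma-t\Gamma'$ is nonnegative at the ends, and $\Theta/t^2=-(\Gamma/t)'$ has integral zero over the gap. It is not identically zero, since $G$ is not constant there. Hence $\Theta$ has a negative interior minimum. At this point $\Gamma''=0$ and $\Gamma'''\le0$, contrary to (S3). Thus $K$ is connected.

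If $d<0$, then $G''(t_*)=-d>0$ and $K=\{t_*\}$. If $d>0$, then $K=[a,b]$, because $m=M$ is continuous in the interior of $K$ while $a$ and $b$ are atoms. By (S1) and (S2), the parameter is regular in both cases.

\medskip
(b) Let $k(t)=t/\beta^2-\e\tanh^2(h+\sqrt t\,z)$. This is twice the derivative of $t\mapsto\cP(\delta_t,\lambda)$. At the given point, $k'(t_*)=2\,\e\tanh^2Z\sech^2Z>0$, so $t_*$, $d$ and $\cP_{\rm RS}$ are analytic near it. Along a curve on which $t_*$ is constant,
$$
d=\e\sech^4Z-t_*^{-1}\,\e\tanh^2Z
$$
has a strictly negative derivative in $h>0$. So $\nabla d\ne0$. By (S1), it remains to consider parameters that approach the given point with $d>0$.

Their Parisi measures converge to $\delta_{t_*}$. The atom at $b$ has mass greater than $3/8$, so $b\to t_*$ and $A_*/(2B_*)=\lim M(b)\le5/8$. For the limiting measure, $G'(t_*)=G''(t_*)=0$ and $G'''=-A<0$ on $(0,t_*)$. Its set $K$ therefore has no point below $t_*$, and $a\to t_*$ as well.

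Let $\ell=b-a$ and $\bar t=\int t\,d\nu$. We compare $\delta_{\bar t}$ with $\nu$, and write $G_\theta$ for the function $G$ of $(1-\theta)\delta_{\bar t}+\theta\nu$. The corresponding $u$ vanishes outside $(a,b)$ and $|u|\le\ell$. Since $G_1'=G_1''=0$ on $[a,b]$, (\ref{mom}) gives $G_0'(a)=O(\ell^2)$ and $G_0''=O(\ell)$ on $[a,b]$. Hence $k(\bar t)=G_0'(\bar t)=O(\ell^2)$, which implies
$$
\bar t=t_*+O(\ell^2),\qquad \cP(\delta_{\bar t},\lambda)=\cP_{\rm RS}+O(\ell^4).
$$
Now (\ref{mom2}) and (\ref{AB}) give, on $[a,b]$,
\begin{align*}
G_\theta''(t)&=2(1-\theta)B_*u(t)+O(\ell^2),\\
G_0''(t)&=-d+A_*(\bar t-t)_++(2B_*-A_*)(t-\bar t)_++O(\ell^2).
\end{align*}
Taking $t=a$ and $t=b$, where $u=0$, we find
$$
\ell=\frac d{A_*}+\frac d{2B_*-A_*}+O(\ell^2).
$$
So $\ell$ is of order $d$. Up to $O(\ell^2)$, the graph of $-u$ is a triangle with base $\ell$ and height $d/(2B_*)$. By (\ref{first}) and two integrations by parts,
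$$
\cP-\cP(\delta_{\bar t},\lambda)=-\frac12\int_0^1\!\!\int_a^bG_\theta''\,u\,dt\,d\theta
=-\frac{B_*}2\int_a^bu^2dt+O(\ell^4)=-\frac{d^2\ell}{24B_*}+O(\ell^4).
$$
Substituting the value of $\ell$ proves (b).

\medskip
(c) The function $w=-\Phi_3$ is odd in $x$ and equals $2\tanh x\sech^2x$ at time $T$. By (\ref{Phij}), it solves $(\partial_t+\cL+3m\Phi_2)w=0$. Start $X$ at $x\in(0,1]$ and stop it when it hits zero. The Feynman-Kac formula gives
$$
w(0,x)\ge\e\bigl[w(T,X_T);\ X>0\text{ on }[0,T]\bigr].
$$
By the reflection principle, with probability at least $cx$ the path $x+W$ stays positive and ends in $[1,2]$. The drift of $X$ lies in $[0,1]$ on the positive half-line, so on this event $X$ stays positive and $X_T\in[1,2+T]$. Hence $w(0,x)\ge cx$ and $\kappa>0$.

Let $h\downarrow0$. Along a sequence with $t_*\to0$, we have $d\to1-\beta^{-2}>0$. Along a sequence with $t_*\to t>0$, the limit of $d$ is $\e\sech^4(\sqrt t\,z)-t^{-1}\e\tanh^2(\sqrt t\,z)$, which is positive by the strict Gaussian Poincar\'e inequality. So (S2) applies for small $h$, and
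$$
\Gamma(a)=a/\beta^2,\qquad\Gamma'(a)=1/\beta^2.
$$

Put $U_j=\Phi_j(0,h)$. Since $\Phi$ is even, $|U_1|\le h$, $U_3=O(h)$ and $U_1=hU_2+O(h^3)$. By continuity of the Parisi measure, $U_4\to-\kappa$. On $[0,a)$ we have $m=0$, so $\Gamma^{(j)}=[\Phi_{j+1}^2]$ there. In particular,
$$
U_4^2\,t\le\Gamma''(t)=U_4^2\,t+O(h^2+t^2).
$$
The two conditions at $a$ can be written as
$$
U_1^2=\int_0^at\,\Gamma''(t)\,dt,\qquad \beta^{-2}-U_2^2=\int_0^a\Gamma''(t)\,dt.
$$
The first gives $a=O(h^{2/3})$, and the second then gives $U_2\to1/\beta$. Returning to the first, we get $a^3\sim3h^2/(\beta\kappa)^2$. The second now gives $\beta^{-1}-U_2\sim\beta\kappa^2a^2/4$. Since the minimizer of (\ref{Par}) is unique, the envelope theorem yields
$$
\frac{\partial\cP}{\partial h}=U_1=\frac h\beta-\frac14\Bigl(\frac{9\kappa^2}\beta\Bigr)^{1/3}h^{7/3}\,(1+o(1)).
$$
Integrating in $h$ finishes the proof.
\end{proof}

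Parts (b) and (c) show that the differentiability in (\ref{der}) cannot be improved to smoothness at all parameters. Our argument does not show that every mixture has only isolated phase transitions. The density property (\ref{dense}) requires infinitely many indices, so for a fixed finite $I$ regularity has to be checked separately, as it was above. Piecewise analyticity in the temperature for models with $h=\beta_1=0$ is also not covered.

\end{document}
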